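# Noisy Group Testing with Bernoulli Designs: Exact Rates and Second-Order Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-adaptive group testing, $k$ defective items among $p$ are to be identified from pooled tests fixed in advance. We consider noisy tests drawn from the i.i.d. Bernoulli design, with $k\asymp p^\theta$. For Z-channel and reverse Z-channel noise, Scarlett and Johnson gave bounds that meet on only part of the parameter range. Chen and Scarlett later found the exact rate for symmetric noise. We find the exact rate, with a strong converse, for every $\theta\in(0,1)$ and every finite-output noise model that depends on the number of defectives in the pool. For every noisy binary channel, including the symmetric one, we further determine the number of tests up to an additive $O(k)$. Under Z-channel noise, the second-order term has a coefficient that is a step function of $\theta$. Finally, a decoder running in time $O(p\log^2p)$ attains these thresholds whenever they exceed the threshold for approximate recovery by separate decoding.

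**Index Terms.** Group testing, Bernoulli designs, Z channel, second-order asymptotics, efficient decoding.

## I. Introduction

Group testing seeks a few defective items in a large population by means of tests on pools of items. It originated in medical screening [1], and its later applications and theory are surveyed in [2]. The simplest random choice of pools is the Bernoulli design, in which each item joins each test independently.

Without noise, the number of tests this design needs is known to first order at every sparsity level [3], [4]. The same is true under symmetric noise [5]. For asymmetric noise, the bounds of Scarlett and Johnson [6] leave gaps. In this paper we close these gaps, extend the answer to general noise models, and identify the next term in the number of tests.

### A. Noisy Group Testing

The defective set $S$ is uniform over the $k$-subsets of $\{1,\dots,p\}$, where $k\asymp p^\theta$ for a fixed $\theta\in(0,1)$. The test matrix $\mathbf X\in\{0,1\}^{n\times p}$ has independent $\mathrm{Bernoulli}(q)$ entries, where $q=\nu/k$ and $\nu>0$ is fixed.

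A *channel* is a fixed sequence $(W_\ell)_{\ell\ge0}$ of distributions on a finite set, not all equal. We discard any symbol that has probability zero under every $W_\ell$. A test containing $\ell$ defectives has an outcome drawn from $W_\ell$, independently of the other tests. The outcomes are $\mathbf Y=(Y_1,\dots,Y_n)$. Examples include the following.

1. The *binary channel* has $W_0(1)=\rho_{01}$ and $W_\ell(0)=\rho_{10}$ for $\ell\ge1$, where $\rho_{01}+\rho_{10}<1$. It is *symmetric* if $\rho_{01}=\rho_{10}$.
2. The *Z-channel* is the case $(\rho_{01},\rho_{10})=(0,\rho)$, and the *reverse Z-channel* (RZ) is the case $(\rho,0)$, with $\rho\in(0,1)$.
3. *Dilution noise* [7] has binary outcomes with $W_\ell(0)=u^\ell$. Threshold tests, with or without noise, are also covered.

The decoder knows $k$ and the channel, and forms $\widehat S$ from $(\mathbf X,\mathbf Y)$. We write $P_{\rm e}=\mathbb P[\widehat S\ne S]$, and $P_{\rm e}^*$ for its minimum over all decoders. The *rate* is $\frac1n\log_2\binom pk$. Limits are taken as $p\to\infty$, "w.h.p." means with probability tending to one, and $\log$ is the natural logarithm.

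### B. Related Work

The following results are closest to ours.

- Scarlett and Johnson [6] analyzed noisy versions of the definite defectives (DD) algorithm under Bernoulli testing. Their bounds match for RZ noise when $\theta$ is large enough, and for Z noise when $\theta$ is large and $\rho$ is small. Their converses assume $\rho<1/2$. They left open noise that depends on the number of defectives.
- Chen and Scarlett [5] found the exact rates of the Bernoulli and near-constant column designs under symmetric noise, using exhaustive search. They mention asymmetric noise and efficient decoding as open directions.
- General channels are understood for $k=O(1)$ [8]. Separate decoding of items was extended to growing $k$ in [9], where it is shown to give approximate recovery at a rate independent of $\theta$.
- Designs with a constant number of tests per item were studied in [10], [11]. In particular, [11] finds the first-order threshold of the constant column design for every binary channel, and attains it efficiently on a spatially coupled design. Analogous results for threshold tests appear in [12], [13]. These designs can need fewer tests than the Bernoulli design, and we do not improve on them. Like [6], this paper concerns Bernoulli testing.

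Our proofs use several existing ideas. Repairing an approximate estimate by repeated local updates, controlled by an expansion property, follows [14], [11]. Exchanging one defective for one non-defective is the basis of the converses in [6], [5]. Lemma 2 sharpens the union bound over overlaps used in [7], [3]. The function $\phi$ below underlies the Chernoff–Hellinger divergence of Abbe and Sandon [15]. A comparison with a genie-aided test, and a resulting $\frac12\log\log$ correction, appear in the work of Mossel, Neeman and Sly on community detection [16].

## II. Summary of Main Results

### A. Highlights

- Theorem 1 gives the exact rate of Bernoulli testing for every channel and all $\theta$ and $\nu$. In particular, it closes the gaps in Theorems 1 and 2 of [6].
- Theorems 2–4 give the number of tests up to $O(k)$ for every noisy binary channel. To our knowledge, this is new even for symmetric noise.
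- A near-linear-time decoder improves on the achievable rates of [6]. For the Z-channel it is rate-optimal whenever $\theta\ge0.803$, at every noise level.

### B. Preliminaries

**Notation.** A *mark* is a pair $z=(\ell,y)$ consisting of a count and an outcome. Define two distributions on marks by
$$P_0(\ell,y)=\frac{e^{-\nu}\nu^\ell}{\ell!}W_\ell(y),\qquad P_1(\ell,y)=\frac{e^{-\nu}\nu^\ell}{\ell!}W_{\ell+1}(y).\tag{1}$$
Let $Q_0,Q_1$ be their $y$-marginals, and set $D_{\rm sep}=D(Q_1\|Q_0)$. Let $I>0$ be the mutual information between $\ell$ and $y$ under $P_0$. Put $f=\log(P_1/P_0)\in[-\infty,\infty]$, with $f=0$ where both vanish, and let $\mathcal Z=\{z:P_0(z)P_1(z)>0\}$. With $\tau=1-\theta$, define
$$\phi(t)=1-\sum_{z\in\mathcal Z}P_0(z)^{1-t}P_1(z)^t,\qquad \mu^*=\min_{t\in[0,1]}\frac{1-\tau t}{\phi(t)}.\tag{2}$$
The function $\phi$ is continuous and concave on $[0,1]$, and positive on $(0,1)$. Division by zero gives $+\infty$.

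Three numbers of tests will matter:
$$n_{\rm glob}=\frac{\log\binom pk}{I},\qquad n_{\rm loc}=\frac{\mu^*}{\nu}k\log p,\qquad n_{\rm sep}=\frac{k\log(p/k)}{\nu D_{\rm sep}}.\tag{3}$$
Their limiting rates are
$$R_{\rm glob}=\frac{I}{\log2},\qquad R_{\rm loc}=\frac{\tau\nu}{\mu^*\log2},\qquad R_{\rm sep}=\frac{\nu D_{\rm sep}}{\log2}.$$
As in [6], we write $D_a(b)=b\log(b/a)-b+a$. We also set
$$\gamma=\frac{D_1(\rho)}{1-\rho}=1+\frac{\rho\log\rho}{1-\rho}\in(0,1),\tag{4}$$
$$n_{\rm int}(t)=\frac{k}{\nu\phi(t)}\Big((1-t)\log p+t\log k-\tfrac12\log\log p\Big).\tag{5}$$

A decoder is *fast* if w.h.p. it uses $O(p\log^2p)$ arithmetic operations. Here $\mathbf X$ is stored as a list of its ones, and values of $f$ are available at unit cost.

**Definition 1.** A sequence $n^\circ$ is a *second-order threshold* if the following hold.

1. **[Achievability]** If $(n-\max\{n_{\rm glob},n^\circ\})/k\to+\infty$, then $P_{\rm e}^*\to0$.
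2. **[Fast achievability]** If $(n-n^\circ)/k\to+\infty$ and $n\ge(1+\eta)n_{\rm sep}$ for a fixed $\eta>0$, then a fast decoder has $P_{\rm e}\to0$.
3. **[Converse]** If $(n-\max\{n_{\rm glob},n^\circ\})/k\to-\infty$, then $P_{\rm e}^*\to1$.

In that case, for each fixed $\epsilon\in(0,1)$, the least $n$ with $P_{\rm e}^*\le\epsilon$ is $\max\{n_{\rm glob},n^\circ\}+O(k)$.

### C. General Noise

**Theorem 1.** *(Exact rate)* Fix any channel, $\theta\in(0,1)$, $\nu>0$ and $\eta\in(0,1)$.

1. **[Achievability]** If $n\ge(1+\eta)\max\{n_{\rm glob},n_{\rm loc}\}$, then $P_{\rm e}^*\to0$.
2. **[Fast achievability]** If $n\ge(1+\eta)\max\{n_{\rm sep},n_{\rm loc}\}$, then a fast decoder has $P_{\rm e}\to0$.
3. **[Converse]** If $n\le(1-\eta)\max\{n_{\rm glob},n_{\rm loc}\}$, then $P_{\rm e}^*\to1$.

*Proof.* See Section III.

The capacity of Bernoulli testing is therefore $\sup_{\nu>0}\min\{R_{\rm glob},R_{\rm loc}\}$. For a binary channel,
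$$\phi(t)=e^{-\nu}\Big(1-\sum_yW_0(y)^{1-t}W_1(y)^t\Big)\qquad(0<t<1),$$
so $R_{\rm loc}$ is proportional to $\nu e^{-\nu}$. Hence a fast decoder attains the capacity whenever $R_{\rm loc}\le R_{\rm sep}$ at $\nu=1$. This holds for all $\theta$ close enough to one.

### D. Reverse Z-Channel

Let $\kappa>1$ solve $\kappa-1-\log\kappa=\frac{\theta}{1-\theta}\log\frac1\rho$. This is the quantity $\kappa(\theta)$ of [6], and $\gamma$ is the critical value of $\theta$ found there.

**Theorem 2.** *(Reverse Z-channel)* Fix $\rho\in(0,1)$ and $\nu>0$.

1. If $\theta<\gamma$, then $R_{\rm loc}=\frac{\nu e^{-\nu}\log(1/\rho)}{\kappa\log2}$, and $n_{\rm int}(t)$ with $t=1-\frac{\log\kappa}{\log(1/\rho)}$ is a second-order threshold.
2. If $\theta\ge\gamma$, then $R_{\rm loc}=\frac{\nu e^{-\nu}(1-\theta)(1-\rho)}{\log2}$, and $\frac{k\log p}{(1-\rho)\nu e^{-\nu}}$ is a second-order threshold.

*Proof.* See Section IV.

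**Remark 1.** At $\nu=1$, the achievable rate of [6, Thm. 1] is $\min\{\frac{1-\rho}{e\log2},R_{\rm loc}\}$. Our fast decoder replaces the first term by the strictly larger $R_{\rm sep}=-\log_2\big(1-\frac{1-\rho}{e}\big)$.

### E. Z-Channel

**Theorem 3.** *(Z-channel)* Fix $\rho\in(0,1)$ and $\nu>0$, and let $r=\lfloor1/\theta-\gamma\rfloor$.

1. We have $R_{\rm loc}=\frac{\nu e^{-\nu}(1-\theta)(1-\rho)}{\theta\log2}$, and a second-order threshold is
$$n^\circ=\frac{k(\log k+r\log\log k)}{(1-\rho)\nu e^{-\nu}}.\tag{6}$$
2. Suppose that $1/\theta-\gamma$ is not an integer and that $R_{\rm loc}<R_{\rm glob}$. If $(1-\rho)\nu e^{-\nu}(n-n^\circ)/k\to x\in\mathbb R$, then
$$1-P_{\rm e}^*\to\exp(-e^{-x}/r!).\tag{7}$$
If also $R_{\rm loc}<R_{\rm sep}$, a fast decoder attains this limit.

*Proof.* See Section V.

**Remark 2.**

1. By (7), the transition can occupy a window of width $\Theta(k)$. The precision in Definition 1 therefore cannot be improved in general.
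2. The rate $\min\{R_{\rm sep},R_{\rm loc}\}$ is at least the achievable rate of [6, Thm. 2], and is strictly larger unless that rate equals $R_{\rm loc}$. At $\nu=1$ it equals the capacity whenever $\theta\ge(1-\rho)/(1-\rho+eD_{\rm sep})$, a bound that is always below $0.803$. See Appendix D.

### F. General Binary Noise and Symmetric Noise

Call a channel *two-sided* if $\sup_z|f(z)|<\infty$. This includes every binary channel with $\rho_{01},\rho_{10}>0$.

**Theorem 4.** *(Two-sided noise)* For a two-sided channel, the minimum in (2) is attained at a unique $t\in(0,1)$, and $n_{\rm int}(t)$ is a second-order threshold.

*Proof.* See Section IV.

### G. Comparison of the Channels

The table lists ranges of $\theta$ on which an efficient decoder provably attains the Bernoulli capacity.

| Channel | Scarlett–Johnson [6] | This paper |
|---|---|---|
| RZ, $\rho=0.1$ | $\theta>0.212$ | $\theta\ge0.136$ |
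| Z, $\rho=0.001$ | $\theta>0.729$ | $\theta\ge0.449$ |
| Z, $\rho=0.1$ | none | $\theta\ge0.554$ |

The term of order $k\log\log p$ is negative for two-sided noise and for RZ noise with $\theta<\gamma$. For Z noise it is non-negative. Under Z noise, a positive test with only one defective proves that some member of the pool is defective, but it does not say which. It takes $r+1$ such tests to rule out all other candidates. For example, with $\rho=0.1$ and $\nu=1$, the term (6) dominates and has $r=1$ for $0.41\le\theta\le0.573$.

## III. Proof of Theorem 1 (General Noise)

By symmetry we may fix $S$. Write $m=nq$ and $T=\log(p/k)=\tau\log p+O(1)$. A decoder may ignore tests, so we may decrease $n$ in achievability proofs and increase it in converse proofs. In particular, we always take $m=\Theta(\log p)$.

If test $i$ contains item $j$, its mark for $j$ is $(\ell,Y_i)$, where $\ell$ counts the defectives in the test other than $j$. The *profile* $\xi_j$ is the multiset of these marks. For a function $h$ on marks, $\xi(h)$ is the sum of $h$ over the multiset $\xi$, and $h^\xi$ is the product. We write $P_\sigma(h)=\sum_zP_\sigma(z)h(z)$, and call $\sigma(j)=\mathbf 1\{j\in S\}$ the *status* of $j$.

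**Lemma 1.** *(Tilted Poisson approximation)* Let $U$ be a set of at most $d$ items, and let $w_j$, $j\in U$, be functions on marks with values in $[0,C]$. Put
$$\Lambda=\exp\Big(m\sum_{j\in U}\big(P_{\sigma(j)}(w_j)-1\big)\Big).$$
Let $\Pi_j$ be independent Poisson processes on marks with intensities $mP_{\sigma(j)}(z)w_j(z)$. Then, for every function $g$ with $|g|\le1$ and every fixed $s\ge1$,
$$\mathbb E\Big[g((\xi_j)_{j\in U})\prod_{j\in U}w_j^{\xi_j}\Big]=\Lambda\Big(\mathbb E\,g((\Pi_j)_{j\in U})+O(m/k)\Big),\tag{8}$$
$$\mathbb E\Big[\mathbf 1\{\text{at least $s$ tests contain two or more items of }U\}\prod_{j\in U}w_j^{\xi_j}\Big]=\Lambda\cdot O\big((m/k)^s\big).\tag{9}$$
For fixed $d$ and $C$, the error terms are uniform in $g$ and the $w_j$.

*Proof.* See Appendix A.

Call a set $\mathcal E$ of profiles *regular* for status $\sigma$ if
$$\mathbf 1\{\xi\in\mathcal E\}=c\,g(\xi)\,w^\xi,$$
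where $c>0$, $0\le g\le1$, $w$ is non-negative and uniformly bounded, and $\mathbb E\,g(\Pi)\ge p^{-o(1)}$ for $\Pi$ of intensity $mP_\sigma w$. All of these may depend on $p$. Lemma 1 has two consequences for regular sets.

- **(R1)** An item of status $\sigma$ has its profile in $\mathcal E$ with probability $(1+o(1))\,c\,e^{m(P_\sigma(w)-1)}\mathbb E\,g(\Pi)$. For any fixed number of distinct items, the joint probability is $1+o(1)$ times the product. Let $V$ count the items of status $\sigma$ with profile in $\mathcal E$. If $\mathbb EV\to\infty$, then $V/\mathbb EV\to1$ in probability, by Chebyshev's inequality. If $\mathbb EV$ converges, then $V$ is asymptotically Poisson, by the method of factorial moments.
- **(R2)** The probability that two items have profiles in given regular sets and also share a test is $o(1)$ times the product of their individual probabilities.

### A. Achievability via Local Refinement

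Let $f_B$ be $f$ clipped to $[-B,B]$, and let $N_i(A)$ be the number of items of a set $A$ in test $i$. Define the score
$$F_j(A)=\sum_{i:X_{ij}=1}f_B\big(N_i(A\setminus\{j\}),Y_i\big).$$
Thus $F_j(S)=\xi_j(f_B)$.

> **Two-step decoder.**
> 1. Form an estimate $A_0$, either by maximum likelihood (Lemma 2) or by separate decoding (Lemma 3).
> 2. For $u=0,1,\dots,\lceil\log_2k\rceil$, set $A_{u+1}=\{j:F_j(A_u)>T\}$. Return the last set.

Each step uses an initial segment of the tests, and the two segments may have different lengths. No independence between the steps is needed.

**Analysis of First Step.**

**Lemma 2.** *(Global threshold)* Fix $\delta>0$.

(a) If $n=\lceil n_{\rm glob}+k/\log p\rceil$, then w.h.p. every $k$-set $S'$ with likelihood at least that of $S$ has $|S'\triangle S|\le\delta k$.

(b) If $n\le n_{\rm glob}-k/\log p$, then $P_{\rm e}^*\to1$.

*Proof.* See Appendix B.

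The next lemma is essentially the approximate recovery result of [9]. We include a short proof.

**Lemma 3.** *(Separate decoding)* Let $D_{\rm sep}>0$, $n=\lceil(1+\eta)n_{\rm sep}\rceil$, and
$$A_0=\Big\{j:\sum_{i:X_{ij}=1}\log\frac{Q_1(Y_i)}{Q_0(Y_i)}>(1+\eta/2)T\Big\}.$$
Then $\mathbb E|A_0\triangle S|=o(k)$.

*Proof.* For a non-defective, apply (8) with $g=1$ and $w=Q_1(y)/Q_0(y)$, so that $P_0(w)=1$. By Markov's inequality, the expected number of false positives is $O(pe^{-(1+\eta/2)T})=o(k)$.

For a defective, apply (8) with $w=1$. The corresponding Poisson sum has mean $mD_{\rm sep}\ge(1+\eta)T$ and variance $O(m)$. It exceeds the threshold with probability $1-o(1)$. ∎

**Analysis of Second Step.**

**Lemma 4.** *(Expansion)* Fix $\epsilon_1>0$. For a set $E$ of items, let $\Gamma(E)$ consist of the items $j$ that lie in at least $\epsilon_1\log p$ tests meeting $E\setminus\{j\}$. There is $\delta\in(0,1)$ such that w.h.p. $|\Gamma(E)|\le|E|/2$ for all $E$ with $|E|\le\delta k$.

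*Proof.* See Appendix C.

We now show that the second step exactly reproduces the genie-aided estimate
$$G=\{j:F_j(S)>T\},$$
even at the threshold, where $G$ may differ from $S$.

**Lemma 5.** *(Refinement)* Suppose that $m/\log p\to\mu\ge\mu^*$, and fix $\chi\in(0,\theta/4]$. For every sufficiently large constant $B$, there is $\delta>0$ such that w.h.p.:

(a) the second step returns $G$ from every $A_0$ with $|A_0\triangle S|\le\delta k$;

(b) $|G\triangle S|\le p^{2\chi}$, and no test contains two items of $G\triangle S$;

(c) if $\mu>\mu^*$, then $G=S$.

*Proof.* For $\epsilon>0$, define the set of *critical* items
$$K=\{j\in S:F_j(S)\le T+\epsilon\log p\}\cup\{j\notin S:F_j(S)>T-\epsilon\log p\}.$$
It contains $G\triangle S$.

*Size of $K$.* For $t\in(0,1)$, put
$$w_0=e^{tf_B},\quad w_1=e^{-(1-t)f_B},\quad c_0=e^{-t(T-\epsilon\log p)},\quad c_1=e^{(1-t)(T+\epsilon\log p)}.$$
Then $\mathbf 1\{j\in K\}\le c_\sigma w_\sigma^{\xi_j}$ with $\sigma=\sigma(j)$. Set
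$$\beta_0=p\,c_0e^{m(P_0(w_0)-1)},\qquad\beta_1=k\,c_1e^{m(P_1(w_1)-1)}.$$
We have $P_\sigma(z)w_\sigma(z)\le P_0(z)+P_1(z)$, so dominated convergence gives $P_\sigma(w_\sigma)\to1-\phi(t)$ as $B\to\infty$. Since $\theta+(1-t)\tau=1-\tau t$, for both values of $\sigma$ we get
$$\lim_{B\to\infty}\lim_{p\to\infty}\frac{\log\beta_\sigma}{\log p}\le1-\tau t-\mu\phi(t)+\epsilon.$$
By (2), the infimum of $1-\tau t-\mu\phi(t)$ over $(0,1)$ is at most zero. We can thus fix $t$ and $\epsilon$ so that $\beta_0,\beta_1\le p^\chi$ for every large $B$ and all large $p$. By (8), $\mathbb E|K|=O(p^\chi)$.

If $\mu>\mu^*$, the infimum is negative and we can make $\beta_0,\beta_1\to0$. Then $K=\emptyset$ w.h.p., which proves (c).

*Shared tests.* By (9), the expected number of pairs in $K$ sharing a test is $O(p^{2\chi}m/k)=o(1)$. Together with Markov's inequality for $|K|$, this proves (b).

Next let $s=\lceil2/\theta\rceil$, and suppose that some item $j$ lies in $s$ tests meeting $K\setminus\{j\}$. Then there is a set $U'\subseteq K\setminus\{j\}$ of at most $s$ items such that $s$ tests contain two items of $U'\cup\{j\}$. Apply (9) with weight $1$ for $j$. The expected number of such pairs $(j,U')$ is
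$$O\big(p^{1+s\chi}(m/k)^s\big)\le p^{1-3s\theta/4+o(1)}=o(1).$$
So w.h.p. no such $j$ exists.

*Convergence.* Assume these events, and that of Lemma 4 with $\epsilon_1=\epsilon/(4B)$. Let $E_u=(A_u\triangle S)\setminus K$.

If $j\in E_{u+1}$, then $|F_j(A_u)-F_j(S)|\ge\epsilon\log p$. Only tests meeting $(A_u\triangle S)\setminus\{j\}$ contribute to this difference, each by at most $2B$. Fewer than $s$ of them meet $K\setminus\{j\}$. For large $p$, therefore, $j\in\Gamma(E_u)$.

By induction $|E_u|\le2^{-u}\delta k$, so $E_u=\emptyset$ for $u\ge\lceil\log_2k\rceil$. In the last round, items outside $K$ are classified correctly, as they are by $G$. An item $j\in K$ shares no test with $K\setminus\{j\}$, and $A_u\triangle S\subseteq K$, so $F_j(A_u)=F_j(S)$. This proves (a). ∎

*Wrapping up.* Apply Lemma 5 with $\mu=(1+\eta)\mu^*$. Combined with Lemma 2(a), it proves the first part of Theorem 1. Combined with Lemma 3, it proves the second. In the latter case the tests used contain $O(p\log p)$ ones w.h.p., and each of the $O(\log p)$ rounds takes time linear in this number.

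### B. Algorithm-Independent Converse

Maximum-likelihood decoding with uniform tie-breaking is optimal. If $N$ sets of size $k$ have likelihood at least that of $S$, it succeeds with probability at most $1/N$. It therefore suffices to find a diverging number of such sets.

Let $\mathcal Z_B=\{z\in\mathcal Z:|f(z)|\le B\}$, and define $\phi_B$ as in (2) with $\mathcal Z_B$ in place of $\mathcal Z$. Since $P_0^{1-t}P_1^t\le P_0+P_1$, we have $\phi_B\to\phi$ uniformly on $[0,1]$ as $B\to\infty$.

Fix $B$ and $t\in[0,1]$. Let $\Pi$ be a Poisson process of intensity $mP_0^{1-t}P_1^t$ on $\mathcal Z_B$, and let $L=\Pi(f)$. Then
$$\mathbb EL=-m\phi_B'(t),\qquad\operatorname{Var}L=-m\phi_B''(t).$$
If the variance vanishes, then $L=0$, and we call the case *degenerate*. Otherwise $L$ is a sum of $\lceil m\rceil$ i.i.d. variables with bounded third moments and variances bounded away from zero. The Berry–Esseen theorem then gives
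$$\sup_x\Big|\mathbb P[L\le x]-\Phi\Big(\frac{x-\mathbb EL}{\sqrt{\operatorname{Var}L}}\Big)\Big|=O(m^{-1/2}),\tag{10}$$
where $\Phi$ is the standard normal distribution function.

**Lemma 6.** *(Exchanging two items)* Let $x=\mathbb EL+O(\sqrt m)$, with $x=0$ in the degenerate case. Suppose that
$$\lambda_0=\frac{p\,e^{-tx-m\phi_B(t)}}{\sqrt m}\to\infty\quad\text{and}\quad\lambda_1=\frac{k\,e^{(1-t)x-m\phi_B(t)}}{\sqrt m}\to\infty.$$
Then $P_{\rm e}^*\to1$. If $t=0$, the denominator of $\lambda_0$ may be omitted.

*Proof.* Among the profiles with all marks in $\mathcal Z_B$, let $\mathcal E_0$ contain those with $\xi(f)\ge x$, and $\mathcal E_1$ those with $\xi(f)\le x$. Take $w_0=e^{tf}$ and $w_1=e^{-(1-t)f}$ on $\mathcal Z_B$, and zero elsewhere. Both tilted intensities $mP_\sigma w_\sigma$ equal that of $\Pi$, and
$$\mathbf 1_{\mathcal E_0}=e^{-tx}g_0\,w_0^\xi,\qquad\mathbf 1_{\mathcal E_1}=e^{(1-t)x}g_1\,w_1^\xi,\tag{11}$$
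where
$$g_0=e^{-t(\xi(f)-x)}\mathbf 1_{\mathcal E_0},\qquad g_1=e^{-(1-t)(x-\xi(f))}\mathbf 1_{\mathcal E_1}.$$

By (10), for a large enough constant $h$, each of $[x-h,x]$ and $[x,x+h]$ contains $L$ with probability $\Omega(m^{-1/2})$. Hence $\mathbb E\,g_\sigma(\Pi)=\Omega(m^{-1/2})$. If $t=0$, then $\mathbb E\,g_0(\Pi)=\mathbb P[L\ge x]=\Omega(1)$. In the degenerate case both expectations equal one.

Both sets are therefore regular. Let $V_\sigma$ count the items of status $\sigma$ with profile in $\mathcal E_\sigma$. By (R1), $\mathbb EV_\sigma=\Omega(\lambda_\sigma)$, and w.h.p. $V_\sigma\ge\mathbb EV_\sigma/2$. By (R2) and Markov's inequality, w.h.p. at most $\mathbb EV_0\,\mathbb EV_1/8$ of the $V_0V_1$ pairs share a test.

For each remaining pair, with $j$ defective and $j'$ non-defective, the likelihood of $(S\setminus\{j\})\cup\{j'\}$ is $e^{\xi_{j'}(f)-\xi_j(f)}\ge1$ times that of $S$. The number of these sets diverges. ∎

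We now prove the third part of Theorem 1. Lemma 2(b) handles $n_{\rm glob}$, so take $n=\lfloor(1-\eta)n_{\rm loc}\rfloor$ and $\mu=(1-\eta)\mu^*$. By (2) and uniform convergence, there is $B$ such that
$$\psi:=\max_{t\in[0,1]}\big(\tau t+\mu\phi_B(t)\big)<1.$$
Let $t$ attain this maximum, and put $\tau'=-\mu\phi_B'(t)$. Optimality gives $\tau'\le\tau$ if $t>0$, and $\tau'\ge\tau$ if $t<1$. Hence $t\tau'\le t\tau$ and $(1-t)\tau'\ge(1-t)\tau$. With $x=\mathbb EL=(\tau'+o(1))\log p$, we obtain
$$\lambda_0=p^{1-t\tau'-\mu\phi_B(t)+o(1)}\ge p^{1-\psi+o(1)},\qquad\lambda_1=p^{\theta+(1-t)\tau'-\mu\phi_B(t)+o(1)}\ge p^{1-\psi+o(1)}.$$
Lemma 6 completes the proof. ∎

## IV. Proofs of Theorems 2 and 4 (Reverse Z-Channel and Two-Sided Noise)

In view of Lemmas 2 and 3, two facts suffice to verify Definition 1.

- If $(n-n^\circ)/k\to+\infty$, then for some $\delta>0$ a fast procedure w.h.p. recovers $S$ from every $A_0$ with $|A_0\triangle S|\le\delta k$.
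- If $(n-n^\circ)/k\to-\infty$, then $P_{\rm e}^*\to1$.

For the converse, one splits the values of $p$ according to which term attains $\max\{n_{\rm glob},n^\circ\}$. By monotonicity in $n$, we may assume that the offsets $\omega$ below satisfy $|\omega|\le\log\log p$.

Take $B\ge\sup_{\mathcal Z}|f|$, which is finite for these channels, so that $\phi_B=\phi$. For a two-sided channel, $\phi$ is strictly concave and $\phi(0)=\phi(1)=0$. The minimizers in (2) are the maximizers of $\tau t+\mu^*\phi(t)$, so there is exactly one, and it lies in $(0,1)$. For RZ noise with $\theta<\gamma$, Appendix D shows that the minimizer is the $t\in(0,1)$ stated in Theorem 2.

We call these two situations the *interior case*. It is non-degenerate, and stationarity gives $-\mu^*\phi'(t)=\tau$. Define $\omega=\nu\phi(t)(n-n_{\rm int}(t))/k$, so that
$$p^{1-t}k^te^{-m\phi(t)}=e^{-\omega}\sqrt{\log p},\qquad m=\mu^*\log p+O(\log\log p).\tag{12}$$
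In the remaining case, RZ noise with $\theta\ge\gamma$, put $M=me^{-\nu}$ and define $\omega$ by $(1-\rho)M=\log p+\omega$.

### A. Achievability via Refinement and COMP

Let $\omega\to+\infty$.

*Interior case.* By Lemma 5, the second step returns $G$ w.h.p. Under RZ noise, we then delete every item that lies in a negative test. For both channel types, all marks of a defective lie in $\mathcal Z$, and so do all marks of a non-defective that is kept.

An error therefore requires an item of status $\sigma$ with profile in $\mathcal E_\sigma$, where these sets are as in Lemma 6 with $x=T$. Since $pe^{-tT}=ke^{(1-t)T}=p^{1-t}k^t$, equations (8) and (11) bound the expected number of such items by
$$p^{1-t}k^te^{-m\phi(t)}\big(\mathbb E\,g_0(\Pi)+\mathbb E\,g_1(\Pi)+O(m/k)\big).$$
By (10), every unit interval contains $L$ with probability $O(m^{-1/2})$. As $0<t<1$, summing a geometric series gives $\mathbb E\,g_\sigma(\Pi)=O(m^{-1/2})$. By (12), the bound is $O(e^{-\omega})\to0$.

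*RZ noise with $\theta\ge\gamma$.* As in [6], use the COMP decoder, which returns the items lying in no negative test. It keeps every defective, and the expected number of non-defectives kept is at most
$$p\big(1-(1-\rho)q(1-q)^k\big)^n\le p\,e^{-(1-\rho)M+O(m/k)}=O(e^{-\omega}).$$

### B. Algorithm-Independent Converse

Let $\omega\to-\infty$.

*Interior case.* We have $\mathbb EL=m\tau/\mu^*=T+O(\log\log p)$. Lemma 6 thus applies with $x=T$, and (12) gives $\lambda_0=\lambda_1=\Theta(e^{-\omega})\to\infty$.

*RZ noise with $\theta\ge\gamma$.* Take $t=0$. Then $m\phi(0)=(1-\rho)M$ and
$$\mathbb EL=\rho M\log(1/\rho)=(1-\gamma)(1-\rho)M.$$
Choose $x=\mathbb EL+\sqrt m$. Without its denominator, $\lambda_0$ equals $e^{-\omega}\to\infty$. Also,
$$\lambda_1=\frac{k\,e^{-\gamma(1-\rho)M+\sqrt m}}{\sqrt m}\ge kp^{-\gamma}\,\frac{e^{\sqrt m}}{\sqrt m}\to\infty.$$
Lemma 6 applies again. The values of $R_{\rm loc}$ are computed in Appendix D. ∎

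## V. Proof of Theorem 3 (Z-Channel)

We use the reduction at the start of Section IV. Put $M=me^{-\nu}$ and write
$$(1-\rho)M=\log k+r\log\log k+\omega,\qquad|\omega|\le\log\log p.\tag{13}$$
By Appendix D, $m/\log p\to\mu^*$. Call a test *solo* for $j$ if it contains $j$ and no defective other than $j$. Let $a_j$ and $b_j$ count the positive and negative solo tests of $j$, that is, its marks $(0,1)$ and $(0,0)$.

Fix an integer $a\ge0$, and let $b$ satisfy $\mathbb P[\mathrm{Poisson}(\rho M)\ge b]=\Omega(1)$. The set of profiles $\{a_j=a,\ b_j\ge b\}$ is regular for defectives. Indeed, take $g$ to be its indicator, $c=m^a$, $w(0,1)=1/m$, and $w=1$ on all other marks. By (R1) and (13), for $j\in S$,
$$k\,\mathbb P[a_j=a,\ b_j\ge b]=(1+o(1))\frac{e^{-\omega}(\log k)^{a-r}}{a!}\,\mathbb P[\mathrm{Poisson}(\rho M)\ge b].\tag{14}$$
We also use two consequences of binomial concentration. W.h.p., every item lies in at most $\log^2p$ tests, and $ne^{-\nu}+O(n^{2/3})$ tests contain no defective.

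### A. Achievability via Refinement and a DD Step

Since $\theta(r+1+\gamma)>1$, equation (4) lets us fix $\alpha\in(\rho,1)$ and $\chi\in(0,\theta/4]$ with
$$(r+1)(\theta-3\chi)+\frac{\theta D_1(\alpha)}{1-\rho}>1.\tag{15}$$
We add a final step modeled on the second stage of DD.

> **Decoder for Z-channel noise.**
> 1. Run the two-step decoder. Call a test *open* if it contains no item of the resulting set.
> 2. Add every item that lies in at least $r+1$ open positive tests and at most $\alpha M$ open negative tests.

By Lemma 5, we may assume that the first step returns $G$. For $B\ge\log(1/\rho)$,
$$F_j(S)=Ba_j-b_j\log(1/\rho).$$
Non-defectives have $a_j=0$. Hence $G\subseteq S$, and $G$ is determined by $\mathbf Y$ and the defective columns $\mathbf X_S$.

*Analysis of defective items.* Put $v=B^{-1/2}$. For $j\in S$,
$$\mathbf 1\{j\notin G,\ b_j>\alpha M\}\le e^{v(T-F_j(S))}(\alpha/\rho)^{b_j-\alpha M}.$$
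Apply (8) with $w(0,1)=e^{-\sqrt B}$, $w(0,0)=\alpha\rho^{-1-v}$, and $w=1$ elsewhere. The expected number of such defectives is at most $1+o(1)$ times
$$k\exp\Big(vT-\alpha M\log\frac\alpha\rho+M\big[(1-\rho)(e^{-\sqrt B}-1)+\alpha\rho^{-v}-\rho\big]\Big).$$
By (13), the logarithm of this expression is
$$-MD_\rho(\alpha)+O(B^{-1/2}\log p)+O(\log\log p).$$
Since $D_\rho(\alpha)>0$, it tends to $-\infty$ when $B$ is a large enough constant. Thus w.h.p. every $j\in S\setminus G$ has $b_j\le\alpha M$.

By Lemma 5(b), the open tests containing such a $j$ are exactly its solo tests. Hence $j$ is added provided that $a_j\ge r+1$.

*Analysis of non-defective items.* Every open positive test contains an item of $S\setminus G$, so w.h.p. there are at most $p^{2\chi}\log^2p\le p^{3\chi}$ of them. Every test with no defective is open and negative.

Condition on $(\mathbf X_S,\mathbf Y)$. A non-defective joins each test independently with probability $q$. By a union bound over the positive tests and a Chernoff bound over the negative ones, it is added with probability at most
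$$(p^{3\chi}q)^{r+1}\exp\big(-(1+o(1))MD_1(\alpha)\big).$$
This is $o(1/p)$ by (13) and (15).

*Wrapping up.* Outside an event of probability $o(1)$, the decoder succeeds whenever every defective has $a_j\ge r+1$. If $\omega\to+\infty$, this condition holds w.h.p., by (14) with $b=0$ and $a=0,\dots,r$.

### B. Algorithm-Independent Converse

By the definition of $r$, we have $\theta(r+\gamma)\le1$. Set
$$b=\begin{cases}\lceil\rho M-M^{2/3}\rceil&\text{if }\theta(r+\gamma)<1,\\ \lceil\rho M+M^{1/2}\rceil&\text{if }\theta(r+\gamma)=1.\end{cases}$$
Let $V$ count the defectives with $a_j=r$ and $b_j\ge b$. If $\omega\to-\infty$, then $V\ge1$ w.h.p., by (14) and (R1). We show that the optimal decoder has probability $o(1)$ of succeeding while $V\ge1$.

Condition on $(\mathbf X_S,\mathbf Y)$, and fix a defective $j$ counted by $V$. Let $\mathcal N$ be the set of negative tests containing no item of $S\setminus\{j\}$. We may assume that $|\mathcal N|=ne^{-\nu}+O(n^{2/3})$, so that $|\mathcal N|q=M+o(1)$.

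Call a non-defective $j'$ a *replacement* if it lies in all $r$ positive solo tests of $j$, and in exactly $b$ tests of $\mathcal N$. Then $(S\setminus\{j\})\cup\{j'\}$ meets every positive test. The likelihood of such a set has a factor $1-\rho$ for each positive test, and a factor $\rho$ for each negative test that it meets. Its ratio to the likelihood of $S$ is therefore $\rho^{b-b_j}\ge1$.

The non-defectives are replacements independently, each with probability
$$q^r\,\mathbb P[\mathrm{Binomial}(|\mathcal N|,q)=b]=(1+o(1))\,q^re^{-M}\frac{M^b}{b!}=q^re^{-MD_1(b/M)+O(\log M)},$$
where we used $b=O(\log p)$ and Stirling's formula. Now expand $D_1$ about $\rho$, and use $MD_1(\rho)=\gamma\log k+O(\log\log p)$. The expected number of replacements has logarithm
$$\big(1-\theta(r+\gamma)\big)\log p+(b-\rho M)\log\frac1\rho+O\Big(\frac{(b-\rho M)^2}{M}+\log\log p\Big).$$
This tends to $+\infty$ for both choices of $b$. The number of replacements is binomial, so it diverges in probability. This proves the claim, and with it the first part of Theorem 3.

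### C. The Limit Law

Suppose that $\omega\to x$ and $\theta(r+\gamma)<1$. Then $\mathbb P[\mathrm{Poisson}(\rho M)\ge b]\to1$. By (14) and (R1), $V$ is asymptotically Poisson with mean $e^{-x}/r!$. Also by (14), the expected number of defectives that have $a_j\le r$ but are not counted by $V$ tends to zero.

If $R_{\rm loc}<R_{\rm glob}$, Lemma 2(a) supplies the initial estimate. If $R_{\rm loc}<R_{\rm sep}$, Lemma 3 supplies it with a fast decoder. Up to events of probability $o(1)$, our decoder succeeds when $V=0$, and the optimal decoder fails when $V\ge1$. This proves (7). ∎

## VI. Conclusion

We have determined the rate of Bernoulli group testing for every finite-output noise model that depends on the number of defectives in a test. For noisy binary channels, we have also located the threshold to within $O(k)$ tests. Two questions remain open here. The first is whether rates between $R_{\rm sep}$ and $\min\{R_{\rm glob},R_{\rm loc}\}$ can be attained in polynomial time, since our first step uses exhaustive search in that range. The second is to find the second-order terms for designs with a constant number of tests per item.

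## Appendix

### A. Proof of Lemma 1

The *record* of a test lists the items of $U$ that it contains, together with their marks. Records are i.i.d. across tests. A record contains two or more items with probability $O(q^2)$. It consists of the single item $j$ with mark $(\ell,y)$ with probability
$$q(1-q)^{|U|-1}\,\mathbb P[\mathrm{Binomial}(k-|U\cap S|,q)=\ell]\;W_{\ell+\sigma(j)}(y).$$
By Le Cam's inequality, $\mathrm{Binomial}(N,q)$ is within $Nq^2$ of $\mathrm{Poisson}(Nq)$ in total variation. The binomial law above is therefore within $O(q)$ of $\mathrm{Poisson}(\nu)$. So the displayed probabilities equal $qP_{\sigma(j)}(\ell,y)$, up to errors whose absolute values sum to $O(q^2)$.

Multiply the probability of each record by the product of the weights $w_j(z)$ of its entries. The total mass becomes
$$1+q\sum_{j\in U}\big(P_{\sigma(j)}(w_j)-1\big)+O(q^2),$$
whose $n$-th power is $\Lambda(1+O(nq^2))$. The left sides of (8) and (9) equal this power times the corresponding unweighted expectations under i.i.d. records from the normalized law.

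Under that law, a record has two or more items with probability $O(q^2)$. A union bound over sets of $s$ tests gives (9), since $nq^2=\nu m/k$.

Moreover, a record equals $(j,z)$ with probability $qP_{\sigma(j)}(z)w_j(z)$, up to a total error of $O(q^2)$. It can therefore be coupled with independent Poisson processes of intensities $qP_{\sigma(j)}w_j$, $j\in U$, with failure probability $O(q^2)$. Superposing these couplings over the $n$ tests gives (8). ∎

### B. Proof of Lemma 2

For a single test $(X,Y)$ and a set $A\subseteq S$ of size $a$, put
$$\imath_A=\log\frac{P(Y\mid X_A)}{P(Y)},\qquad J_a=\mathbb E\,\imath_A=I(X_A;Y).$$
Let $\imath_A^n$ be the sum of $\imath_A$ over the $n$ tests. Below, $C$ denotes constants depending only on $\nu$ and the channel.

*Moments.* The number of defectives in a test is within $O(1/k)$ of $\mathrm{Poisson}(\nu)$ in total variation. Hence $P(y)=Q_0(y)+O(1/k)$ is bounded away from zero, $\imath_A\le C$, and $J_k=I+O(1/k)$.

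We have $\mathbb P[X_A\ne0]\le aq$, and so $|P(y\mid X_A=0)-P(y)|\le\min\{1,aq\}$. The inequality $u\log^2u\le(u-1)^2$ now gives
$$\mathbb E\,\imath_A^2\le\mathbb E\sum_y\frac{(P(y\mid X_A)-P(y))^2}{P(y)}\le\frac{Ca}k.\tag{16}$$
In particular, Chebyshev's inequality shows that w.h.p.
$$|\imath_S^n-nI|\le n^{2/3}=o(k/\log p).\tag{17}$$

*Strict convexity.* For $j\in S\setminus A$, independence of the entries gives $J_{a+1}-J_a=I(X_j;Y,X_A)$. This is non-decreasing in $A$, so $J_a$ is convex in $a$, with $J_0=0$.

Let $N_1,N_2$ be independent $\mathrm{Poisson}(\nu/2)$ variables, and let $Y\sim W_{N_1+N_2}$. By Poisson approximation and the chain rule,
$$J_{\lfloor k/2\rfloor}\to I(N_1;Y)=\tfrac12\big(I-I(N_1;N_2\mid Y)\big).$$
Suppose that $I(N_1;N_2\mid Y)=0$. Then $W_{\ell+\ell'}(y)W_0(y)=W_\ell(y)W_{\ell'}(y)$ for all $\ell,\ell',y$. Taking $\ell=\ell'$ shows that $W_0(y)>0$ for every $y$. Thus $W_\ell(y)=W_0(y)u_y^\ell$, with $u_y\le1$ because probabilities are bounded. The identity $\sum_yW_1(y)=1$ forces $u_y=1$ for all $y$, contradicting the assumption that the $W_\ell$ are not all equal.

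The limit is therefore strictly below $I/2$. By convexity, $J_a$ lies below the piecewise linear interpolation of its values at $0$, $\lfloor k/2\rfloor$ and $k$. Hence there is $c>0$ such that, for large $p$,
$$J_a\le(1-2c)Ia/k\qquad\text{for all }a\le(1-\delta/2)k.\tag{18}$$

*Part (a).* Let $|A|=a\le(1-\delta/2)k$. Since $\imath_A\le C$, we have $e^{\lambda\imath_A}\le1+\lambda\imath_A+C\lambda^2\imath_A^2$ for $\lambda\in(0,1]$. Also $nI/k=(1+o(1))T$. By (16) and (18), a sufficiently small constant $\lambda$ satisfies
$$\mathbb E\,e^{\lambda\imath_A^n}\le\exp\big(n(\lambda J_a+C\lambda^2a/k)\big)\le e^{\lambda(1-c)aT}.\tag{19}$$

Let $S'$ be a $k$-set with $S'\cap S=A$. The columns of $S'\setminus S$ are independent of $(\mathbf X_S,\mathbf Y)$. Given the latter, the ratio of the likelihoods of $S'$ and $S$ therefore has mean $e^{\imath_A^n-\imath_S^n}$. With $H=\log\binom pk$, the number of such sets is
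$$\binom{p-k}{k-a}\le\binom{p-a}{k-a}\le e^{H-aT}.$$

Put $\Delta=Ik/(2\log p)$. By (17), w.h.p. $\imath_S^n\ge H+\Delta$. By Markov's inequality, the probability that this holds and some such $S'$ is at least as likely as $S$ is at most
$$\mathbb E\min\{1,e^{\imath_A^n-aT-\Delta}\}\le e^{-\lambda(aT+\Delta)}\,\mathbb E\,e^{\lambda\imath_A^n}\le e^{-\lambda\Delta-\lambda caT}.$$
Summing over $A$ gives at most
$$e^{-\lambda\Delta}(1+e^{-\lambda cT})^k\le\exp\big(-\lambda\Delta+k(k/p)^{\lambda c}\big)\to0.$$

*Part (b).* We use the argument of Verdú and Han [17]. Take $n=\lfloor n_{\rm glob}-k/\log p\rfloor$. By (17), w.h.p. $\imath_S^n\le H-\Delta$, that is,
$$P(\mathbf Y\mid\mathbf X,S)\le e^{H-\Delta}\prod_iP(Y_i).$$
For each $\mathbf X$, the decoding regions of the $e^H$ possible sets are disjoint. Averaging over $S$, the probability that this inequality holds and the decoder succeeds is at most $e^{-\Delta}\to0$. ∎

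### C. Proof of Lemma 4

Suppose that $E$ violates the claim. Then $E\ne\emptyset$, and we can choose $U'\subseteq\Gamma(E)$ of size $\lfloor|E|/2\rfloor+1$. The set $U=E\cup U'$ has size $v\le2\delta k$, and $|U'|\ge v/3$. Therefore
$$\sum_{i=1}^nN_i(U)\,\mathbf 1\{N_i(U)\ge2\}\ge\tfrac13\epsilon_1v\log p.\tag{20}$$

Put $\lambda=12/\epsilon_1$, and choose $\delta$ so small that $2\delta\nu e^\lambda\le1$ and $2\delta\nu e^{2\lambda}m\le\log p$. For $N\sim\mathrm{Binomial}(v,q)$,
$$\mathbb E\,e^{\lambda N\mathbf 1\{N\ge2\}}\le1+\sum_{\ell\ge2}\frac{(vqe^\lambda)^\ell}{\ell!}\le1+(vqe^\lambda)^2.$$
A fixed $U$ of size $v$ thus satisfies (20) with probability at most
$$\exp\big(n(vqe^\lambda)^2-4v\log p\big)\le p^{-3v}.$$
There are at most $p^v$ sets of size $v$, and $\sum_{v\ge1}p^{-2v}\to0$. ∎

### D. Evaluation of the Rates

*Reverse Z-channel.* Here $\phi(t)=e^{-\nu}(1-\rho^{1-t})$. With $u=1-t$, $a=\log(1/\rho)$ and $c=\theta/\tau$,
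$$\frac{\phi(t)}{1-\tau t}=\frac{e^{-\nu}}\tau\cdot\frac{1-e^{-au}}{u+c}.$$
The derivative in $u$ has the sign of $ac-(v-1-\log v)$, where $v=e^{au}\in[1,1/\rho]$. The maximum is therefore at $v=\min\{\kappa,1/\rho\}$. The condition $\kappa<1/\rho$ is equivalent to $ac<1/\rho-1-a$, and hence to $\theta<\gamma$.

At $v=\kappa$ we have $a(u+c)=\kappa-1$, so the last fraction equals $a/\kappa$. At $v=1/\rho$ it equals $\tau(1-\rho)$. These give the two values of $R_{\rm loc}$ in Theorem 2.

Finally, $Q_1(1)=1$ and $Q_0(1)=1-(1-\rho)e^{-\nu}$, which gives the value of $R_{\rm sep}$ in Remark 1.

*Z-channel.* Here $\phi(t)=e^{-\nu}(1-\rho^t)$ is increasing. The minimum in (2) is thus at $t=1$, and $\mu^*=\theta e^\nu/(1-\rho)$.

With $\zeta=Q_0(0)=\rho+(1-\rho)e^{-\nu}$, we have
$$D_{\rm sep}=D_\zeta(\rho)+D_{1-\zeta}(1-\rho)>D_\zeta(\rho).$$
The achievable rate of [6, Thm. 2] is a minimum of three terms, two of which are $R_{\rm loc}$ and $\nu D_\zeta(\alpha)/\log2$ for some $\alpha\in[\rho,\zeta]$. Since $D_\zeta(\alpha)\le D_\zeta(\rho)$, the comparison in Remark 2 follows.

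At $\nu=1$, the condition $R_{\rm loc}\le R_{\rm sep}$ rearranges to $\theta\ge(1-\rho)/(1-\rho+eD_{\rm sep})$. Moreover,
$$D_{\rm sep}=(1-\rho)\log\frac e{e-1}-\rho\log\Big(1+\frac{1-\rho}{e\rho}\Big)\ge(1-\rho)\Big(\log\frac e{e-1}-\frac1e\Big).$$
The bound on $\theta$ is therefore at most $1/\big(e\log\frac e{e-1}\big)<0.803$.
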